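# A Sharp Hölder Threshold for the Stationarity Loss of Deep Pontryagin Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Pontryagin learning trains a feedback control by minimizing a Hamiltonian stationarity loss, in which the martingale coefficients are reconstructed from a regressed adjoint field. We ask whether a small loss certifies a good control when the regression is exact. For uniformly elliptic jump-diffusions with controlled volatility, the answer changes at the Hölder exponent $1/2$. On feedbacks bounded in $C^\beta$ with $\beta>1/2$, the loss bounds the optimality gap of a concave problem up to $O(h^{\beta/(2-\beta)})$, where $h$ is the time step. At $\beta=1/2$ the loss carries no information: with at least two controls and sufficiently many states, for generic problems and every fixed time step, every smooth feedback that is constant near infinity is a $C^{1/2}$-limit of smooth feedbacks whose loss tends to zero. This occurs even in strongly concave problems. The proof uses convex integration.

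## 1. Introduction

In high-dimensional stochastic control the optimal value is rarely known, so the training loss is often the only available measure of accuracy. A posteriori estimates justify this use of the loss for the deep BSDE method (Han and Long, 2020), including its application to the Pontryagin maximum principle (PMP) with drift control (Huang et al., 2024).

A more recent class of methods obtains the adjoint by differentiating simulated rewards with the actions held fixed (Domingo-Enrich and Han, 2026; Huh et al., 2026). The Deep PMP algorithm of Dupret and Cheridito (2026) applies this idea to jump-diffusions. It regresses the pathwise derivatives on the state to obtain a field $p$, reconstructs the martingale coefficients as $q=\nabla p\,\sigma$ and $r=p(\cdot+\gamma)-p$, and minimizes the mean square of $\nabla_aH$. Its authors prove that the regressed adjoint converges weakly as the time step vanishes. Their analysis does not relate the loss to the quality of the control.

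One known difficulty is that a small regression error need not control derivatives (see, e.g., Ji and Liu, 2026). Huré et al. (2020), whose second scheme uses a similar reconstruction for scalar equations, work with networks of bounded weights. In this paper we remove all statistical and regression errors and ask what remains: *does a small Deep PMP loss imply that the control is nearly optimal?*

We obtain a sharp threshold. First, the answer is yes, with a rate, for concave problems and feedbacks bounded in $C^\beta$ with $\beta>1/2$. Drift, volatility and jumps may all be controlled. Second, for generic problems with $m\ge2$ controls and $n\ge m(2m+5)$ states, feedbacks of arbitrarily small loss are dense in the $C^{1/2}$ norm, at every time step. Thus the endpoint belongs to the negative side. To our knowledge, no such threshold was known for a numerical method in stochastic control.

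The tools have classical origins. Our perturbations are the spirals of Nash (1954); see also Gromov (1986). They act through the area they enclose, as in the pure-area example of rough path theory (Friz and Hairer, 2020). The positive result uses mollification, in the spirit of Constantin et al. (1994) and Conti et al. (2012), together with the inequality of Young (1936) and reflection coupling (Lindvall and Rogers, 1986; Priola and Wang, 2006).

## 2. Preliminaries

Let $A\subset\mathbb R^m$ be bounded, open and convex. Let $W$ be a $d$-dimensional Brownian motion and $\widetilde N$ a compensated Poisson measure with intensity $\nu(dz)\,dt$ on a mark space $E$, where $\nu(E)<\infty$. Let $X_0$ be a nondegenerate Gaussian vector in $\mathbb R^n$. These three objects are independent. We consider the dynamics
$$dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t+\int_E\gamma(t,X_{t-},z,a_t)\,\widetilde N(dt,dz)$$
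on $[0,T]$, with running reward $f$ and terminal reward $F$.

**Assumption 2.1.** The coefficients are measurable, and smooth in $(x,a)\in\mathbb R^n\times\bar A$. There are $\kappa>0$ and a function $\bar\gamma\ge1$ in $\bigcap_{k<\infty}L^k(\nu)$ such that:

(i) For each of $b,\sigma,\gamma/\bar\gamma,f,F$, the value at $x=0$ and each derivative of positive order in $(x,a)$ are bounded, uniformly in all variables.

(ii) The matrix $\sigma$ is bounded and $\Sigma:=\sigma\sigma^\top\ge2\kappa\,\mathrm{Id}$.

Put $h=T/N$ and $t_i=ih$. A subscript $i$ on a coefficient denotes evaluation at $t_i$, and $\Delta W_i$, $\widetilde N_i$ are the noise increments over $(t_i,t_{i+1}]$. The Euler step is
$$\Xi_i(x,a)=x+hb_i(x,a)+\sigma_i(x,a)\Delta W_i+\int_E\gamma_i(x,z,a)\,\widetilde N_i(dz).$$
For adapted $A$-valued actions, set $X_{i+1}=\Xi_i(X_i,a_i)$ and
$$J_N=\mathbb E\Big[h\sum_{i<N}f_i(X_i,a_i)+F(X_N)\Big].$$

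A *policy* is a family $\alpha=(\alpha_i)_{i<N}$ of $C^1$ maps $\mathbb R^n\to A$, used as $a_i=\alpha_i(X_i)$. We write $\mathrm{Gap}_N(\alpha)=\sup J_N-J_N(\alpha)$, with the supremum taken over all adapted actions, and
$$[\alpha]_\beta=\max_i\sup_{x\ne y}\frac{|\alpha_i(x)-\alpha_i(y)|}{|x-y|^\beta},\qquad \|\alpha\|_\beta=\|\alpha\|_\infty+[\alpha]_\beta .$$
Let $\mathcal A_N^c$ be the set of smooth policies that are constant outside a compact set. Every continuous feedback is a locally uniform limit of such policies.

The pathwise labels of Dupret and Cheridito (2026) are $\widehat p_N=\nabla F(X_N)$ and $\widehat p_i=h\nabla_xf_i+(\nabla_x\Xi_i)^\top\widehat p_{i+1}$, evaluated along the trajectory. By the Markov property, their exact regression $p_i(x)=\mathbb E[\widehat p_i\mid X_i=x]$ is given by $p_N=\nabla F$ and
$$p_i(x)=P_i(x,\alpha_i(x)),\qquad P_i(x,a):=h\nabla_xf_i(x,a)+\mathbb E\big[\nabla_x\Xi_i(x,a)^\top p_{i+1}(\Xi_i(x,a))\big].\tag{2.1}$$
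The function $P_i$ is smooth (Section 7.1) and depends on the policy only through $\alpha_{i+1},\dots,\alpha_{N-1}$.

Define the $n\times n$ matrices $S_j=\sigma\,(\partial_{a_j}\sigma)^\top$. Inserting the reconstructed $q$ and $r$ into $\nabla_aH$ gives the *stationarity residual*
$$R_i^j(x)=\partial_{a_j}f+\partial_{a_j}b\cdot p_i(x)+\operatorname{Tr}[S_j\nabla p_i(x)]+\int_E\partial_{a_j}\gamma\cdot\big(p_i(x+\gamma)-p_i(x)\big)\,\nu(dz),\tag{2.2}$$
with all coefficients evaluated at $(t_i,x,\alpha_i(x))$. We compare it with
$$g_i(x)=\Big(\nabla_af_i+h^{-1}\mathbb E\big[(\nabla_a\Xi_i)^\top p_{i+1}(\Xi_i)\big]\Big)(x,\alpha_i(x)).$$
By the chain rule, the derivative of $J_N$ in a bounded adapted direction $(e_i)$ is $h\sum_i\mathbb E[g_i(X_i)\cdot e_i]$. Hence $g$ is the true gradient. Set
$$\mathcal L_N(\alpha)=h\sum_{i<N}\mathbb E|R_i(X_i)|^2,\qquad \mathcal E_N(\alpha)=h\sum_{i<N}\mathbb E|g_i(X_i)|^2 .$$
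Up to the factor $T$, $\mathcal L_N$ is the population version of the Deep PMP stationarity loss.

We call the problem *concave* if $b,\sigma,\gamma$ are affine in $(x,a)$, and $F$ and $f+\frac\mu2|a|^2$ are concave in $(x,a)$ for some $\mu>0$. Then $J_N$ is strongly concave in the actions:
$$J_N(a')\le J_N(\alpha)+h\sum_i\mathbb E\Big[g_i(X_i)\cdot(a_i'-a_i)-\frac\mu2|a_i'-a_i|^2\Big].$$
Maximizing the right-hand side gives the standard bound
$$\mathrm{Gap}_N(\alpha)\le\mathcal E_N(\alpha)/(2\mu).\tag{2.3}$$

## 3. Methodology and main results

Although the labels are computed with frozen actions, the derivative of the feedback reappears when $p_i$ is differentiated. Indeed, (2.1) and (2.2) give
$$R_i=B_i+\mathcal D[\alpha_i],\qquad \mathcal D^j[v]:=\sum_{k=1}^mZ_{jk}(x,v)\cdot\nabla v^k,\qquad Z_{jk}:=S_j\,\partial_{a_k}P_i .\tag{3.1}$$
Here $B_i$ is (2.2) with $\nabla p_i(x)$ replaced by $(\nabla_xP_i)(x,\alpha_i(x))$, and the index $i$ is omitted from $\mathcal D$ and $Z$. Above the exponent $1/2$, the term $B_i$ is close to $g_i$ and the local averages of $\mathcal D[\alpha_i]$ are small. This yields our first result.

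**Theorem 3.1 (Certification above $1/2$).** *Let Assumption 2.1 hold, and let $\beta\in(1/2,1]$ and $K>0$. There is a constant $C$ such that, for all $h\le1$ and all policies with $[\alpha]_\beta\le K$,*
$$\mathcal E_N(\alpha)\le C\big(\mathcal L_N(\alpha)+h^{\beta/(2-\beta)}\big).$$
*If the problem is concave, the same bound holds for $\mathrm{Gap}_N(\alpha)$.*

The proof is in Section 7.2.

The opposite result requires the volatility to depend on the control in a nondegenerate way. Let $m\ge2$ and order the set $\mathcal I=\{1,\dots,m\}\times\{1,2\}$. Its elements are written $I=(j,k)$ and $I'=(j',k')$.

**Definition 3.2.** The volatility is *twisted* at $(t,x,a)$ if there are $\theta_1,\theta_2\in\mathbb R^n$ and symmetric matrices $Q_1,Q_2$ such that the $m(2m+5)$ vectors
$$S_j\theta_k,\qquad(\partial_{a_l}S_j)\theta_k,\qquad S_{j'}Q_{k'}S_j\theta_k-S_jQ_kS_{j'}\theta_{k'}\tag{3.2}$$
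are linearly independent. The three groups are indexed by $I\in\mathcal I$, by $(I,l)\in\mathcal I\times\{1,2\}$, and by pairs $I<I'$.

In high dimension this condition is typical, even among affine volatilities.

**Proposition 3.3.** *Let $m\ge2$ and $d\ge n\ge m(2m+5)$. For Lebesgue-almost all $n\times d$ matrices $D_0,\dots,D_m$, the volatility $\sigma(a)=D_0+\sum_ja_jD_j$ is twisted at almost every $a$.*

See Section 7.3 for the proof. Let $\mathcal S$ be the Fréchet space of smooth maps $\varphi:[0,T]\times\mathbb R^n\to\mathbb R^m$ that decrease rapidly in $x$ together with all their derivatives.

**Theorem 3.4 (Small loss near every policy).** *Let Assumption 2.1 hold. Suppose that, for each $t$, the volatility is twisted at almost every $(x,a)$. Then there is a dense $G_\delta$ set of $\varphi\in\mathcal S$ for which the problem with running reward $f+a\cdot\varphi(t,x)$ has the following property.*

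*For every $N\ge1$, every $\alpha\in\mathcal A_N^c$ and every $\varepsilon>0$, there is $\alpha'\in\mathcal A_N^c$ with*
$$\|\alpha'-\alpha\|_{1/2}<\varepsilon,\qquad|J_N(\alpha')-J_N(\alpha)|<\varepsilon,\qquad\mathcal L_N(\alpha')<\varepsilon .$$

The proof is in Section 7.4. It adds to two components of the feedback a spiral of radius $\delta$ and frequency $\delta^{-2}$. The phase is chosen so that the linear contribution to $\mathcal D$ disappears. The quadratic contribution is then of order one and can be prescribed, so we use it to cancel the residual.

Together, the two theorems locate the threshold.

**Corollary 3.5 (Sharp threshold).** *Let $m\ge2$ and $d\ge n\ge m(2m+5)$, and fix $\beta\in(0,1]$. The implication*
$$\sup_N[\alpha^N]_\beta<\infty\ \text{ and }\ \mathcal L_N(\alpha^N)\to0\quad\Longrightarrow\quad\mathrm{Gap}_N(\alpha^N)\to0$$
*holds for all concave problems satisfying Assumption 2.1 if and only if $\beta>1/2$. For $\beta\le1/2$ it can fail with $[\alpha^N]_\beta\to0$ and $\mathcal L_N(\alpha^N)\le e^{-N}$.*

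See Section 7.5 for the proof.

## 4. Consequences for the numerical method

**Remark 1.** A fixed Lipschitz bound on the control network makes the loss a certificate, with an additive error $O(h)$. Under such a bound, (7.7) and (7.8) below also give $\mathcal L_N\le2\mathcal E_N+Ch$. The loss is then equivalent to the squared gradient norm up to $O(h)$.

**Remark 2.** Alternatively, one can avoid the reconstruction. The gradient $g_i$ is the conditional mean of $h^{-1}$ times the derivative of the realized reward with respect to $a_i$. The backward pass already computes this derivative. By (2.3), its exact regression certifies optimality in concave problems without any Hölder bound.

**Remark 3.** The mechanism of Theorem 3.4 needs controlled volatility and $m\ge2$. If $\sigma$ does not depend on $a$, then $\mathcal D=0$. If $m=1$ and $\partial_aG=Z_{11}$, then
$$\mathcal D[v]=\operatorname{div}[G(x,v(x))]-(\operatorname{div}_xG)(x,v(x)),$$
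which converges in distributions whenever $v$ converges uniformly. The five benchmarks of Dupret and Cheridito (2026) have either a scalar state or uncontrolled volatility, so none falls under Theorem 3.4.

**Remark 4.** Theorem 3.4 concerns the loss. Its policies oscillate rapidly, and we do not claim that gradient descent on a given network finds them. We also do not claim that the dimension $m(2m+5)$ is optimal.

## 5. Examples

### 5.1. A strongly concave problem

Let $A$ be the unit ball, and let $b,\gamma$ be any affine coefficients satisfying Assumption 2.1. Choose $\sigma$ as in Proposition 3.3 and uniformly elliptic on $\bar A$. This is possible because ellipticity holds on a nonempty open set of matrices. With $\langle x\rangle=(1+|x|^2)^{1/2}$, take
$$F=-\langle x\rangle,\qquad f=-\langle x\rangle-|a|^2+a\cdot\varphi(t,x).$$
Suppose that $|\nabla_x\varphi|$ and $|\nabla_x^2\varphi|$ are at most $\frac12\langle x\rangle^{-3}$. The second derivative of $f+\frac12|a|^2$ in a direction $(y,e)$ is then at most
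$$-\tfrac12\langle x\rangle^{-3}|y|^2+\langle x\rangle^{-3}|y||e|-|e|^2\le0 .$$
Hence the problem is concave for all $\varphi$ in a neighborhood of $0$ in $\mathcal S$. For generic $\varphi$ in this neighborhood, both Theorems 3.1 and 3.4 apply.

### 5.2. An explicit linear-quadratic problem

The following example lies outside Assumption 2.1 and has unbounded Hölder norms, but shows the term $\mathcal D$ at work in dimension three. The state is $(s,y)\in\mathbb R\times\mathbb C$, the control is $a\in\mathbb C$, and
$$ds_t=dW_t,\qquad dy_t=a_t\,dW_t,\qquad f=-\tfrac12|a-\mathrm iy|^2,\qquad F=0 .$$
The optimal value is $0$. For $c>0$, the feedback $\alpha_k=\mathrm iy+ce^{\mathrm is/h}$ has gap $Tc^2/2$. The $y$-component of its adjoint is
$$p_k^y=-\mathrm ihc\,e^{\mathrm is/h}\sum_{l=0}^{N-1-k}e^{-l/(2h)} .$$
In $R_k=-ce^{\mathrm is/h}+\partial_sp_k^y$, the term $l=0$ cancels the first summand. Therefore $\mathcal L_N\le Tc^2(e^{1/(2h)}-1)^{-2}$, while the gap does not depend on $h$.

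## 6. Conclusion

Even with exact regression, the Deep PMP loss certifies a control only in combination with a regularity bound on the feedback. Every Hölder exponent above $1/2$ suffices. In high dimension the exponent $1/2$ does not, because for generic problems the lower semicontinuous envelope of the loss on $\mathcal A_N^c$ in that norm is identically zero. The smallest state dimension in which this happens remains open.

## 7. Appendix

### 7.1. Gaussian smoothing

Fix $i$ and write $\Xi_i=Y+\sigma_i\Delta W_i$, where $Y=Y(x,a)$ is independent of $\Delta W_i$. Let $N_i$ be the uncompensated jump measure of the step, and put $\varrho=h+\int\bar\gamma\,dN_i$. Each derivative of positive order of $Y-x$ in $(x,a)$ is $O(\varrho)$, and
$$|Y-x|\le C\varrho(1+|x|),\qquad\mathbb E\varrho^k\le C_kh\quad(k=1,2,\dots).\tag{7.1}$$

The matrix $\nabla_x\Xi_i$ equals $\mathrm{Id}+h\nabla_xb_i$ plus a centered matrix with second moment $O(h)$. Thus $\mathbb E|\nabla_x\Xi_i\,e|^2\le(1+Ch)|e|^2$ for every $e\in\mathbb R^n$. Products of these matrices along a trajectory therefore have bounded second moments. Since $\nabla_xf$ and $\nabla F$ are bounded, we obtain
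$$\|p_i\|_\infty\le C,\qquad\mathbb E|X_i|^2\le C,\tag{7.2}$$
uniformly in $N$ and $\alpha$. The second bound is the usual moment estimate for the Euler scheme.

Let $\zeta$ be a standard Gaussian vector, and put $U(y,\Sigma)=\mathbb E\,p_{i+1}(y+\sqrt h\,\Sigma^{1/2}\zeta)$. This function is smooth and satisfies the heat equation $\partial_\Sigma U=\frac h2\nabla_y^2U$. We use the Gaussian integration by parts formula
$$\mathbb E[p_{i+1}(\Xi_i)\Delta W_i^\top\mid Y]=h\nabla_yU(Y,\Sigma)\,\sigma$$
and Mecke's formula (Last and Penrose, 2017, Theorem 4.1)
$$\mathbb E\int\Psi(z,N_i)\,N_i(dz)=h\int\mathbb E\,\Psi(z,N_i+\delta_z)\,\nu(dz).$$
Omitting the argument $\Sigma=\Sigma_i(x,a)$, they give
$$P_i^r=h\,\partial_{x_r}f+\mathbb E[\partial_{x_r}Y\cdot U(Y)]+h\,\mathbb E\operatorname{Tr}\big[\partial_{x_r}\sigma^\top\,\nabla U(Y)\,\sigma\big],\tag{7.3}$$
$$g_i^j=\partial_{a_j}f+\partial_{a_j}b\cdot\mathbb EU(Y)+\operatorname{Tr}[S_j\mathbb E\nabla U(Y)]+\int_E\partial_{a_j}\gamma\cdot\mathbb E[U(Y+\gamma)-U(Y)]\,\nu(dz).\tag{7.4}$$

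For fixed $h$, (7.3) shows that $p_{i+1}\mapsto P_i-h\nabla_xf_i$ is a bounded linear map from $C_b$ to $C_b^k$, for every $k$. By backward induction, $P_i\in C_b^k$ depends continuously on the policy in the uniform norm, and on the perturbation $\varphi\in\mathcal S$ of the reward.

### 7.2. Proof of Theorem 3.1

Constants may depend on $\beta$ and $K$, but not on $h$, $i$ or $\alpha$.

**Step 1: The adjoint is Lipschitz above the scale $h$.** We show that
$$|p_i(x)-p_i(y)|\le C(|x-y|+h).\tag{7.5}$$

Put $u_i(x)=\mathbb E\,p_i(x+\sqrt{\kappa h}\,\zeta)$. Suppose that $|p_i(x)-p_i(y)|\le\omega(|x-y|)$ for $x\ne y$, where $\omega$ is an odd function. Then, with $r=|x-y|$,
$$|u_i(x)-u_i(y)|\le\mathbb E\,\omega(r+2\sqrt{\kappa h}\,\zeta_1).\tag{7.6}$$
To see this, pair each integration point with its reflection in the hyperplane bisecting $x$ and $y$. This bounds the left side by $\int_0^\infty\omega(2s)\,[\phi(s-r/2)-\phi(s+r/2)]\,ds$, where $\phi$ is the $\mathcal N(0,\kappa h)$ density. This integral equals the right side.

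Let $L_N=\max(\|\nabla^2F\|_\infty,\,2\max_i\|p_i\|_\infty)$. For a constant $C_1$ fixed below, define backward in $i$
$$\omega_i(r)=L_Nr+C_1h\sum_{k=i+1}^N(1+L_k)\,\mathbb E\operatorname{sign}\big(r+2\sqrt{\kappa(k-i)h}\,\zeta_1\big),\qquad L_i=\omega_i'(0).$$
Each $\omega_i$ is odd and increasing, and it is concave on $[0,\infty)$. We claim that $\omega_i$ is a modulus of continuity for $u_i$. This is clear for $i=N$. Assume it for $i+1$.

By (7.1)–(7.3),
$$p_i(x)=\mathbb E\,u_{i+1}(\Theta(x))+O\big(h(1+L_{i+1})\big),\qquad\Theta:=Y+\sqrt h\,(\Sigma-\kappa\,\mathrm{Id})^{1/2}\zeta,$$
where $\Theta$ is evaluated at $(x,\alpha_i(x))$ and $\zeta$ is independent of $Y$. The matrix square root is Lipschitz on matrices bounded below by $\kappa\,\mathrm{Id}$. For $r\le1$ we therefore have
$$\mathbb E|\Theta(x)-\Theta(y)|\le(r^2+Chr^{2\beta})^{1/2}+Ch\le r+Ch .$$
Jensen's inequality gives
$$|p_i(x)-p_i(y)|\le\omega_{i+1}(r)+C_1h(1+L_{i+1})$$
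for a constant $C_1$ depending only on the data and $K$. The same bound holds for $r>1$ by the choice of $L_N$. Applying (7.6) proves the claim.

Differentiating $\omega_i$ at zero gives
$$L_i\le L_N+C_2\sum_{k>i}\frac{h(1+L_k)}{\sqrt{t_k-t_i}} .$$
Choose $\lambda$ with $C_2\int_0^\infty s^{-1/2}e^{-\lambda s}\,ds\le1/2$. Then $M=\max_ie^{-\lambda(T-t_i)}(1+L_i)$ satisfies $M\le1+L_N+M/2$. Hence $L_i\le C$, and (7.5) follows.

**Step 2: Estimates for $P_i$ and $B_i$.** By (7.5) and differentiation of the Gaussian kernel,
$$|U(y)-p_{i+1}(y)|\le C\sqrt h,\qquad|\nabla_y^kU|\le C_kh^{(1-k)/2}\quad(k\ge1).$$
On $U(Y,\Sigma)$ and its derivatives, an $a$-derivative acts as $O(\varrho)\nabla_y+O(h)\nabla_y^2$. An $x$-derivative acts in the same way, with one additional term $\nabla_y$.

Consider the derivatives of $\mathbb EU(Y)$ of order one and two. Those taken in $a$ alone involve only the terms
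$$\varrho\nabla U,\quad h\nabla^2U,\quad\varrho^2\nabla^2U,\quad h\varrho\nabla^3U,\quad h^2\nabla^4U,$$
each of expected size $O(\sqrt h)$ by (7.1). Mixed derivatives also involve $\varrho\nabla^2U$ and $h\nabla^3U$, of expected size $O(1)$. Two $x$-derivatives also involve $\nabla^2U=O(h^{-1/2})$.

The remainder $P_i-\mathbb EU(Y)$ in (7.3) consists of $h\nabla_xf$ and terms carrying an extra factor $O(\varrho)$ or $O(h)\nabla_y$. Its first derivatives are $O(\sqrt h)$, and its second derivatives obey the same bounds as above. Consequently,
$$\begin{gathered}|\nabla_xP_i-\mathbb E\nabla U(Y)|+|\nabla_aP_i|+|\nabla_a^2P_i|\le C\sqrt h,\\ |\nabla_x\nabla_aP_i|\le C,\qquad|\nabla_x^2P_i|\le Ch^{-1/2}.\end{gathered}\tag{7.7}$$

Formula (7.3) also gives $|p_i(y)-p_{i+1}(y)|\le C\sqrt h\,(1+|y|)$. Thus $p_i(x+\gamma)$ and $\mathbb EU(Y+\gamma)$ are both within $C\bar\gamma\sqrt h\,(1+|x|)$ of $p_{i+1}(x+\gamma)$. The same holds with $\gamma$ replaced by $0$. Comparing $B_i$ with (7.4), we obtain
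$$|B_i(x)-g_i(x)|\le C\sqrt h\,(1+|x|),\qquad|g_i|\le C.\tag{7.8}$$

**Step 3: Mollification.** Put $\ell=h^{1/(2-\beta)}$ and $\epsilon=\ell^{\beta/2}$. Then
$$\epsilon=\ell/\sqrt h=\sqrt h\,\ell^{\beta-1},\qquad\sqrt h\le\epsilon\le1 .$$
Let $\eta_\ell=\ell^{-n}\eta(\cdot/\ell)$, where $\eta$ is a smooth probability density supported in the unit ball. For $|x-y|\le\ell$, (7.5) and (7.7) give
$$|B_i(x)-B_i(y)|\le C(\ell^\beta+h+\ell/\sqrt h)\le C\epsilon .$$

To treat $\mathcal D[\alpha_i]$, we use the inequality of Young (1936). For $C^1$ functions $\psi,v$ on $[s,t]$ with $\psi(s)=0$, and for $\beta>1/2$, it states that
$$\Big|\int_s^t\psi\,dv\Big|\le C_\beta[\psi]_\beta[v]_\beta\,(t-s)^{2\beta}.$$
Fix $x$ and put $V(y)=Z_{jk}(y,\alpha_i(y))$. On the ball of radius $\ell$ around $x$, (7.7) gives $|V|\le C\sqrt h$ and $[V]_\beta\le C(\sqrt h+\ell^{1-\beta})$. Hence $\psi=\eta_\ell(x-\cdot)V$ vanishes on the boundary of the ball and satisfies $[\psi]_\beta\le C\sqrt h\,\ell^{-n-\beta}$.

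Apply Young's inequality on each chord parallel to a coordinate axis, and integrate over the other $n-1$ coordinates. This gives
$$|\eta_\ell*\mathcal D[\alpha_i]|\le C\sqrt h\,\ell^{-n-\beta}\,\ell^{2\beta}\,\ell^{n-1}=C\epsilon .$$
Together with (7.8),
$$|(\eta_\ell*R_i)(x)-g_i(x)|\le C\epsilon(1+|x|).\tag{7.9}$$

**Step 4: Integration against the state law.** Condition on the past up to $t_{i-1}$ and on the jumps in $(t_{i-1},t_i]$. Then $X_i=\bar x+\mathsf C^{1/2}\zeta$ is Gaussian, with $\mathsf C\ge ch\,\mathrm{Id}$ for a constant $c>0$. For $i=0$ this holds without conditioning.

Let $\rho$ be its density and let $G=\{x:|\mathsf C^{-1/2}(x-\bar x)|\le1/\epsilon\}$. For $|y|\le\ell$ we have $|\mathsf C^{-1/2}y|\le C\epsilon$, so $\rho(x)\le C\rho(x-y)$ on $G$. By Jensen's inequality,
$$\int_G|\eta_\ell*R_i|^2\rho\le C\int|R_i|^2\rho .$$
Moreover, $\int_{G^c}\rho\le n\epsilon^2$ by Chebyshev's inequality. Use (7.9) on $G$ and $|g_i|\le C$ on $G^c$, and take expectations. By (7.2),
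$$\mathbb E|g_i(X_i)|^2\le C\,\mathbb E|R_i(X_i)|^2+C\epsilon^2 .$$
Since $\epsilon^2=h^{\beta/(2-\beta)}$, summation over $i$ and (2.3) finish the proof. ∎

### 7.3. Proof of Proposition 3.3

We use the following fact here and in Section 7.4. Let $\mathsf V$ have independent columns, and put $\mathsf V^+=(\mathsf V^\top\mathsf V)^{-1}\mathsf V^\top$. If $\mathsf V^\top\mathsf Y$ is symmetric, then
$$\Gamma=\mathsf Y\mathsf V^++(\mathsf Y\mathsf V^+)^\top-(\mathsf V^+)^\top\mathsf V^\top\mathsf Y\mathsf V^+\quad\text{is symmetric and satisfies}\quad\Gamma\mathsf V=\mathsf Y.\tag{7.10}$$

For fixed $\theta_k$ and $Q_k$, the Gram determinant of (3.2) is a polynomial in $(D_0,\dots,D_m,a)$. By Fubini's theorem, it suffices to make it nonzero for one choice of the variables. We take $a=0$, where $S_j=D_0D_j^\top$ and $\partial_{a_l}S_j=D_lD_j^\top$.

Fix orthonormal vectors $\theta_1$, $\theta_2$ and $y_{l,I}$ in $\mathbb R^n$, with $l\in\{1,2\}$ and $I\in\mathcal I$. Put
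$$u_I=D_j^\top\theta_k,\qquad u_{II'}=D_{j'}^\top y_{k',I}-D_j^\top y_{k,I'}\quad(I<I').$$
Consider two conditions on $D_1,\dots,D_m$:

(a) The $m(2m+1)$ vectors $u_I$, $u_{II'}$ are independent.

(b) The $4m\times4m$ matrix $(y_{l',I'}\cdot D_lu_I)$ is invertible.

Condition (a) can be met, because all the vectors $D_j^\top\theta_k$ and $D_j^\top y_{l,I}$ can be prescribed freely. For (b), take orthonormal $e_I\in\mathbb R^d$ and
$$D_j=\sum_k\theta_ke_{(j,k)}^\top+\mathbf 1_{j\le2}\sum_Iy_{j,I}e_I^\top .$$
Then the matrix in (b) is the identity. Each condition is the nonvanishing of a polynomial, so some choice satisfies both.

Let $H$ be the orthogonal complement of the $y_{l,I}$. Its dimension is $n-4m\ge m(2m+1)$. By (a), we can choose $D_0$ mapping the $u_I$ and $u_{II'}$ to independent vectors in $H$. By (7.10), there are symmetric $Q_k$ with $Q_kD_0u_I=y_{k,I}$ for all $I$. The vectors (3.2) are now $D_0u_I$, $D_lu_I$ and $D_0u_{II'}$. They are independent by (b). ∎

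### 7.4. Proof of Theorem 3.4

We first study the operator $\mathcal D$ of (3.1) for arbitrary smooth fields $Z_{jk}$. For smooth $v:\mathbb R^n\to A$ and $I\in\mathcal I$, put
$$V_I(x)=Z_I(x,v(x)),\qquad V_{I,l}(x)=\partial_{a_l}Z_I(x,v(x)),\qquad[V_I,V_{I'}]=\nabla V_{I'}\,V_I-\nabla V_I\,V_{I'} .$$
Let $\mathsf M[v](x)$ be the matrix with columns $V_I$, $V_{I,l}$ for $l\le2$, and $[V_I,V_{I'}]$ for $I<I'$. We call $x$ *free* if these columns are independent.

**Lemma 7.1.** *Let $v$ be smooth with values in a compact subset of $A$. Let $\mathcal K$ be a compact set of free points, and let $c:\mathbb R^n\to\mathbb R^m$ be bounded and continuous. For every $\varepsilon>0$ there is $w\in C_c^\infty$ such that $v+w$ takes values in $A$ and*
$$\|w\|_{1/2}<\varepsilon,\qquad\big\|\mathcal D[v+w]-\mathcal D[v]-c\mathbf 1_{\mathcal K}\big\|_{L^2(dx)}<\varepsilon .$$

*Proof.* Write $\vartheta_{I,l}[v]=Z_I(x,v)\cdot\nabla v^l$.

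**Step 1: One layer of spirals.** Let $s_0>0$ be a lower bound on $\mathcal K$ for the least singular value of $\mathsf M[v]$. We construct $w_\delta\in C_c^\infty(\mathbb R^n;\mathbb R^2\times\{0\})$ such that, as $\delta\to0$,
$$\|w_\delta\|_\infty\le\delta,\qquad\delta\|\nabla w_\delta\|_\infty\le2\|c\|_\infty/s_0+o(1),\tag{7.11}$$
$$\big\|\vartheta_{I,l}[v+w_\delta]-\vartheta_{I,l}[v]\big\|_\infty\le\|c\|_\infty+o(1)\qquad(l\le2),\tag{7.12}$$
$$\mathcal D[v+w_\delta]-\mathcal D[v]\to c\mathbf 1_{\mathcal K}\quad\text{in }L^2(dx).\tag{7.13}$$

Take a grid of cubes of side $\delta^{3/4}$. In each cube that meets $\mathcal K$, choose $x_0\in\mathcal K$. By freeness, there is $\xi$ with $|\xi|\le2\|c\|_\infty/s_0$ such that, at $x_0$,
$$\xi\cdot V_{(j,2),1}=c_j,\qquad\xi\cdot V_{(j,1),2}=-c_j\qquad(j\le m),$$
and $\xi$ is orthogonal to all other columns of $\mathsf M[v]$.

Orthogonality to the brackets says that $V_{I'}\cdot(\nabla V_I)^\top\xi$ is symmetric in $(I,I')$. By (7.10), there is a symmetric $\Gamma$, bounded uniformly over the cubes, with $\Gamma V_I=-(\nabla V_I)^\top\xi$ at $x_0$. Put
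$$\Phi(x)=\xi\cdot(x-x_0)+\tfrac12(x-x_0)^\top\Gamma(x-x_0).$$
Then $V_I\cdot\nabla\Phi$ and its gradient vanish at $x_0$. Hence $V_I\cdot\nabla\Phi=O(\delta^{3/2})$ on the cube.

Choose a smooth cutoff $0\le\chi\le1$ supported inside the cube, equal to $1$ at distance at least $\delta^{7/8}$ from its boundary, and with $|\nabla\chi|\le C\delta^{-7/8}$. With $\psi=\Phi/\delta^2$, define on the cube
$$w_\delta=\delta\chi\,(\cos\psi,\sin\psi,0,\dots,0),\qquad\tau=(-\sin\psi,\cos\psi).$$
Set $w_\delta=0$ outside the selected cubes. For $l\le2$,
$$\nabla w_\delta^l=\delta^{-1}\chi\tau_l\nabla\Phi+O(\delta^{1/8}).$$
Since $\nabla\Phi=\xi+O(\delta^{3/4})$, this proves (7.11).

For $k\le2$, Taylor expansion in $a$ and the choice of $\xi$ give
$$Z_{jk}(x,v+w_\delta)\cdot\nabla\Phi=\sum_{l\le2}w_\delta^l\;\xi\cdot V_{(j,k),l}(x_0)+O(\delta^{3/2})=\delta\chi\,c_j(x_0)\tau_k+O(\delta^{3/2}).$$
Therefore
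$$Z_{jk}(x,v+w_\delta)\cdot\nabla w_\delta^l=\chi^2c_j(x_0)\tau_k\tau_l+O(\delta^{1/8})\qquad(k,l\le2).$$
All terms containing $\nabla v$ change by $O(\delta)$, so (7.12) follows. Summing over $k=l$ gives
$$\mathcal D[v+w_\delta]-\mathcal D[v]=\chi^2c(x_0)+O(\delta^{1/8})$$
on each selected cube. The union of these cubes contains $\mathcal K$ and lies in its $\sqrt n\,\delta^{3/4}$-neighborhood. The boundary layers have total measure $O(\delta^{1/8})$. This proves (7.13).

**Step 2: Persistence of freeness.** By the chain rule,
$$[V_I,V_{I'}]=\nabla_xZ_{I'}\,Z_I-\nabla_xZ_I\,Z_{I'}+\sum_{l=1}^m\big(\vartheta_{I,l}\,\partial_{a_l}Z_{I'}-\vartheta_{I',l}\,\partial_{a_l}Z_I\big).$$
Let $w$ take values in $\mathbb R^2\times\{0\}$. Then $\mathsf M[v+w](x)$ is a continuous function of $x$, of $w(x)$, and of the numbers
$$e_{I,l}=\vartheta_{I,l}[v+w](x)-\vartheta_{I,l}[v](x),\qquad l\le2 .$$
When $w(x)=0$, this matrix is obtained from $\mathsf M[v](x)$ by adding multiples of the columns $V_{I,l}$ to the bracket columns. It therefore has full rank for every value of $(e_{I,l})$.

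By compactness, there are $\delta_0,s_0>0$ such that its least singular value is at least $s_0$ whenever
$$x\in\mathcal K,\qquad|w(x)|\le\delta_0,\qquad|e_{I,l}|\le\|c\|_\infty+1.\tag{7.14}$$
We take $\delta_0$ smaller than the distance from the range of $v$ to $\partial A$.

**Step 3: Reaching the exponent $1/2$.** Fix an integer $M$. Apply Step 1 successively $M$ times, each time to the current map and with target $c/M$. Choose each $\delta$ after the preceding ones, and small enough. By (7.11) and (7.12), the accumulated perturbation then satisfies (7.14) at every stage. Hence the same $s_0$ can be used throughout. Each layer satisfies
$$[w_\delta]_{1/2}^2\le2\|w_\delta\|_\infty\|\nabla w_\delta\|_\infty\le\frac{4\|c\|_\infty}{Ms_0}+o(1).$$

For any fixed Lipschitz map $w$,
$$[w+w_\delta]_{1/2}\le\max\big([w]_{1/2},[w_\delta]_{1/2}\big)+o(1).$$
Indeed, for $|x-y|\le\delta$ the map $w$ contributes $O(\sqrt\delta)$ to the Hölder quotient. For $|x-y|>\delta$ the map $w_\delta$ contributes at most $2\sqrt\delta$.

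The sum of the $M$ layers thus has seminorm at most $2(\|c\|_\infty/(Ms_0))^{1/2}$, up to an arbitrarily small error. Its uniform norm, and the sum of the errors in (7.13), are also arbitrarily small. Taking $M$ large proves the lemma. ∎

*Proof of Theorem 3.4.* Call $\alpha\in\mathcal A_N^c$ *free* if, for every $i$, almost every point is free for $v=\alpha_i$ and $Z_{jk}=S_j\partial_{a_k}P_i$.

**Step 1: A countable family of policies.** For each $t$, the twisted points $(x,a)$ form an open set of full measure. Let $\alpha\in\mathcal A_N^c$. By Fubini's theorem, for almost every small constant $e\in\mathbb R^m$, the volatility is twisted at $(t_i,x,\alpha_i(x)+e)$ for all $i$ and almost all $x$. The space $\mathcal A_N^c$ is separable in $\|\cdot\|_{1/2}$. It therefore has a countable dense subset $\mathcal P_N$ of policies along which $\sigma$ is twisted almost everywhere.

**Step 2: For generic $\varphi$, all these policies are free.** Fix $N$, $\alpha\in\mathcal P_N$, $i$, and an integer $r\ge1$. Let $\Delta(x,\varphi)$ be the Gram determinant of $\mathsf M[\alpha_i](x)$. It is jointly continuous by Section 7.1. Hence the set
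$$\mathcal O=\big\{\varphi\in\mathcal S:\ \mathrm{Leb}\{|x|\le r:\Delta(x,\varphi)=0\}<1/r\big\}$$
is open. We show that it is dense.

Fix $\varphi$, and let $\varphi'\in\mathcal S$ vanish at all grid times except $t_i$. Adding $\varphi'$ leaves $p_{i+1}$ unchanged and adds $hS_j\nabla\varphi_k'(t_i,x)$ to $Z_{jk}$. Let $x_0$ be such that $\sigma$ is twisted at $(t_i,x_0,\alpha_i(x_0))$, with $\theta_k,Q_k$ as in Definition 3.2. Choose $\varphi'$ with
$$h\nabla\varphi_k'(t_i,x_0)=s\theta_k,\qquad h\nabla^2\varphi_k'(t_i,x_0)=s^2Q_k\qquad(k=1,2).$$
As $s\to\infty$, we have at $x_0$
$$V_I=sS_j\theta_k+O(1),\qquad V_{I,l}=s(\partial_{a_l}S_j)\theta_k+O(1),\qquad\nabla V_I=s^2S_jQ_k+O(s).$$
Thus $V_I/s$, $V_{I,l}/s$ and $[V_I,V_{I'}]/s^3$ converge to the vectors (3.2). For large $s$, it follows that $\Delta(\cdot,\varphi+\varphi')\ne0$ near $x_0$.

Take a compact set $\mathcal K$ of such points $x_0$ that fills the ball $\{|x|\le r\}$ up to measure less than $1/r$. Finitely many perturbations $\varphi^1,\dots,\varphi^q$ suffice for all points of $\mathcal K$. For each $x\in\mathcal K$, the polynomial
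$$(\lambda_1,\dots,\lambda_q)\mapsto\Delta\big(x,\varphi+\lambda_1\varphi^1+\dots+\lambda_q\varphi^q\big)$$
is not identically zero. By Fubini's theorem, for almost every $\lambda$ it is nonzero at almost every $x\in\mathcal K$. Since $\lambda$ can be arbitrarily small, $\mathcal O$ is dense.

By Baire's theorem, the intersection of these countably many sets $\mathcal O$ is a dense $G_\delta$. Fix $\varphi$ in it. Then free policies are dense in $\mathcal A_N^c$ for every $N$.

**Step 3: Backward correction.** Let $\alpha$ be free. We prove the following statement by backward induction on $i$, with primes denoting quantities attached to $\alpha'$.

$(H_i)$ For every $\varepsilon>0$ there is $\alpha'\in\mathcal A_N^c$ with $\alpha_k'=\alpha_k$ for $k<i$, such that
$$\|\alpha'-\alpha\|_{1/2}<\varepsilon,\qquad\sum_{k\ge i}\mathbb E|R_k'(X_k')|^2<\varepsilon .$$

The statement $(H_N)$ is trivial. Assume $(H_{i+1})$. For the policies it provides, $X_i'=X_i$ and $\alpha_i'=\alpha_i$. By Section 7.1, $|R_i'|\le M_0$ for a constant $M_0$ independent of $\alpha'$, and $P_i'\to P_i$ in $C_b^2$ as $\alpha'\to\alpha$.

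Since $X_i$ has a bounded density, there is a compact set $\mathcal K$ of free points with $M_0^2\,\mathbb P(X_i\notin\mathcal K)<\varepsilon/3$. Fix $\alpha'$ from $(H_{i+1})$ with tolerance below $\varepsilon/3$, and so close to $\alpha$ that the points of $\mathcal K$ remain free.

Apply Lemma 7.1 with the fields $S_j\partial_{a_k}P_i'$, with $v=\alpha_i$ and $c=-R_i'$, and with tolerances tending to zero. Replace $\alpha_i'$ by $\alpha_i+w$. This does not change $P_i'$. It changes $p_i'$ and $B_i'$ by amounts tending uniformly to zero, because $P_i'\in C_b^2$ and $p_i'$ is Lipschitz. By (3.1), the new residual at step $i$ converges to $R_i'\mathbf 1_{\mathcal K^c}$ in $L^2(\mathbb P_{X_i})$.

For $k>i$, the functions $R_k'$ are unchanged, bounded and continuous, and the new states converge almost surely to $X_k'$. The new sum over $k\ge i$ therefore has limit below $2\varepsilon/3$. This proves $(H_i)$.

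Finally, $J_N$ is continuous on $\mathcal A_N^c$ in the uniform norm, by dominated convergence. The statement $(H_0)$ and the density of free policies give the theorem. ∎

### 7.5. Proof of Corollary 3.5

For $\beta>1/2$, apply Theorem 3.1. For $\beta\le1/2$, take the concave problem of Section 5.1 with generic $\varphi$, and two constant policies $a\ne a'$. Strong concavity gives
$$J_N\Big(\frac{a+a'}2\Big)\ge\frac{J_N(a)+J_N(a')}2+c_0,\qquad c_0=\frac{\mu T|a-a'|^2}8 .$$
For each $N$, one of the two policies therefore has gap at least $c_0$. Apply Theorem 3.4 to it with $\varepsilon=e^{-N}$. Since $[w]_\beta\le2\|w\|_{1/2}$ for $\beta\le1/2$, the resulting policies satisfy
$$[\alpha^N]_\beta\le2e^{-N},\qquad\mathcal L_N(\alpha^N)\le e^{-N},\qquad\mathrm{Gap}_N(\alpha^N)\ge c_0-e^{-N}.\qquad∎$$
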